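# The Rules of Conditional Independence for Gaussian Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we ask whether Gaussian random functions obey the same rules of conditional independence as Gaussian random vectors. We work under the Hilbert-Schmidt assumption of the functional directed acyclic graph model of Lee, Li and Li (2024), and show that the answer is no. There are seven random functions whose conditional independences are not those of any Gaussian vectors, of any dimensions. The rules that do hold for functions are exactly those with a dimension-free approximate version for vectors. We then show that conditional independence can express polynomial equations between compact operators, and draw two consequences. First, for every rational $\alpha>0$, a finite pattern of independences and one dependence forces the canonical correlations to decay no faster than $k^{-\alpha}$, and this rate is attained. Different degrees of smoothness therefore have different rules. Second, deciding whether a rule holds for functions is $\Pi_2$-complete, which makes it strictly harder than the same problem for vectors.

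**Keywords:** Canonical correlation, conditional covariance operator, faithfulness, graphical model, implication problem, Karhunen-Loève expansion.

## 1. Introduction

In this article, we study which patterns of conditional independence can occur among Gaussian random functions. Functional graphical models are usually fitted by reducing each function to finitely many scores (Qiao et al., 2019). The reduction can create spurious dependences. It is still natural to expect that, under enough smoothness, functions display no pattern that vectors could not display too. We show that this expectation is false.

Let $X=(X_i)_{i\in\mathsf V}$ be $p$ jointly Gaussian random functions. A *statement* is a triplet $(i,j,\mathsf S)$ with $i\ne j$ and $\mathsf S\subseteq\mathsf V\setminus\{i,j\}$, which we write as $i\perp j\mid\mathsf S$. Put

$$\mathsf F(X)=\{(i,j,\mathsf S): X_i\perp\!\!\!\perp X_j\mid X_{\mathsf S}\}.$$

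Lee, Li and Li (2024) estimate this set with their conditional covariance operator (CCO) and partial correlation operator (PCO), assuming that the regression operators are Hilbert-Schmidt. They observe that the usual axioms of conditional independence carry over to functions. They also assume faithfulness to a directed acyclic graph (DAG), in which case $\mathsf F(X)$ is realized by Gaussian scalars. We ask what happens without faithfulness: *can a functional DAG model be unfaithful in a way that no vector-valued model can?*

Equivalently, call $\mathsf L\Rightarrow\sigma$ a *rule* if $\mathsf L$ is a set of statements and $\sigma$ is a statement. The rule is *valid* for a class of distributions if every member that satisfies $\mathsf L$ satisfies $\sigma$. Is every rule that is valid for Gaussian vectors of all dimensions also valid for functions?

We give a rule on seven nodes that is not (Theorem 1), and we characterize the rules that carry over (Theorem 2). We then show how large the difference is. Any system of Jordan polynomial equations between positive operators can be encoded by statements with at most two conditioning nodes (Theorem 3). It follows that conditional independence detects the exact polynomial rate at which canonical correlations decay (Theorem 4). In particular, the Hilbert-Schmidt assumption itself imposes rules on $\mathsf F(X)$. It also follows that no algorithm can list the rules for functions, even if it is told which rules hold for vectors (Theorem 5).

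The main difficulty is compactness. The usual way to encode algebra by independence, going back to von Staudt, uses invertible maps to identify several nodes with one another. Under the Hilbert-Schmidt assumption, all cross-correlation operators are compact, so none of them identifies two infinite-dimensional nodes. We instead do all the algebra with conditional covariance operators of a single node. Explained covariances add at a collider, precision gains add at a fork, and these two additions together define squaring. Auxiliary nodes then turn the equality of two conditional covariance operators into conditional independence statements.

Our work belongs to the study of conditional independence implication. For Gaussian scalars, the rules have no finite characterization (Sullivant, 2009), but they are decidable, and Boege (2022) determined their complexity. Drton et al. (2024) studied the consequences of one extra independence in a Gaussian DAG model. For discrete variables, validity is undecidable (Li, 2023; Kühne and Yashfe, 2022). With finite alphabets, however, a false rule can always be refuted by a finite search, so that problem lies strictly below ours. Work in infinite dimension has concerned Markov properties (Montague and Rajaratnam, 2015) and the hardness of testing (Lundborg et al., 2022). Ninad et al. (2025) and Thams and Lundborg (2026) examine how a given dimension reduction distorts independences. Our counterexample excludes every finite-dimensional Gaussian model, whether or not it is a reduction of $X$. We know of no earlier separation of this kind under a compactness assumption.

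Several ideas come from other fields. Finite systems of constraints that require infinite dimension are known for matroids (Kühne et al., 2023) and quantum correlations (Coladangelo and Stark, 2020), and $\Pi_2$-completeness occurs for nonlocal games (Mousavi et al., 2022). Our use of geometrically weighted shifts was suggested by the quantum spheres of Podleś (1987). The two additions are versions of the series and parallel sums of Anderson and Duffin (1969), and obtaining squares from sums and inverses is the idea of Hua (1949). The distinction between exact and approximate implication is studied for discrete variables by Kaced and Romashchenko (2013) and Kenig and Suciu (2022).

Section 2 sets up the model, and Section 3 compares functions with vectors. Section 4 gives the encoding theorem, and Section 5 its two consequences. Section 6 returns to DAGs. The proofs are in the Appendix.

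## 2. Correlation operators and rules for functions

Throughout, $X$ is a zero-mean Gaussian element of a direct sum of $p$ separable real Hilbert spaces, with covariance operator $\Sigma=(\Sigma_{ij})$. We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert-Schmidt norms. The $k$th singular value $s_k(T)$ is the distance from $T$ to the operators of rank less than $k$.

**Assumption 1** *The operator $\Sigma$ is injective. For disjoint $\mathsf A,\mathsf B\subseteq\mathsf V$, there is a Hilbert-Schmidt operator $M_{\mathsf{AB}}$ with $\Sigma_{\mathsf{AB}}=\Sigma_{\mathsf{AA}}M_{\mathsf{AB}}$.*

The second part is Assumption 3 of Lee, Li and Li (2024), read for disjoint sets. A rule is *valid for functions* if it is valid for all $X$ that satisfy Assumption 1. It is *valid for vectors* if it is valid for all nonsingular Gaussian $X$ whose components have arbitrary finite dimensions. The first property implies the second.

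Let $H_i$ be the closure of the range of $\Sigma_{ii}$. There is a unique contraction $R_{ij}:H_j\to H_i$ with $\Sigma_{ij}=\Sigma_{ii}^{1/2}R_{ij}\Sigma_{jj}^{1/2}$ (Baker, 1973). We call $R=(R_{ij})$ the *correlation operator* of $X$. It is self-adjoint, with identity blocks on the diagonal. We call such an operator, and also $X$, *regular* if $R\ge cI$ for some $c>0$. The singular values of $R_{ij}$ are the canonical correlations of $X_i$ and $X_j$, and we put

$$\rho_k(X)=\max_{i\ne j}s_k(R_{ij}).$$

For regular $X$, Lemma 1 in the Appendix gives

$$X_i\perp\!\!\!\perp X_j\mid X_{\mathsf S}\quad\Longleftrightarrow\quad C_{ij|\mathsf S}:=R_{ij}-R_{i\mathsf S}R_{\mathsf{SS}}^{-1}R_{\mathsf Sj}=0. \tag{1}$$

The CCO is $\Sigma_{ii}^{1/2}C_{ij|\mathsf S}\Sigma_{jj}^{1/2}$.

Every regular $R$ comes from some $X$: take $\Sigma_{ij}=\Lambda_iR_{ij}\Lambda_j$ with $\Lambda_i$ positive, injective and Hilbert-Schmidt. We may apply a unitary map at each node, or enlarge $H_i$ and extend the off-diagonal blocks by zero. Neither operation changes $\mathsf F$, $\rho_k$, or the norms of the operators in (1).

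**Proposition 1** *(i) Under Assumption 1, $R$ is regular and $R-I$ is Hilbert-Schmidt.*

*(ii) Conversely, up to the two operations above, every such $R$ is the correlation operator of an $X$ that satisfies Assumption 1 and for which each $\Sigma_{ii}$ has eigenvalues $a^{-2}$, $a=1,2,\dots$.*

The $X$ in (ii) also satisfies the moment and eigenvalue conditions of Lee, Li and Li (2024, Assumptions 1 and 4). Adding those conditions therefore changes none of the rules. The condition in (i) is the Feldman-Hájek condition for the law of $X$ to be equivalent to the product of its marginals; see Waghmare et al. (2023) for its use in graphical models.

## 3. Functions versus vectors

### 3.1 A rule that fails for functions

Let $\mathsf V=\{1,\dots,7\}$, and let $\mathsf L_7$ consist of the ten statements

$$\begin{aligned}
&1\perp3\mid2,\qquad 1\perp4\mid3,\qquad 2\perp4\mid1,\\
&1\perp5\mid4,\qquad 5\perp6\mid1,\qquad 2\perp6\mid5,\qquad 2\perp4\mid6,\\
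&4\perp7\mid1,\qquad 5\perp7\mid1,\qquad 5\perp7 .
\end{aligned}\tag{2}$$

**Theorem 1** *(i) The rule $\mathsf L_7\Rightarrow 4\perp7$ holds for Gaussian vectors of any dimensions, singular or not. It also holds for random variables with finitely many values.*

*(ii) It is not valid for functions. There is a counterexample that satisfies Assumption 1 and has $\rho_k(X)\le2^{-k}$.*

The first two rows of (2) force two nested subspaces to have the same dimension. In finite dimension they must then coincide, and the last row converts this into $4\perp7$. In infinite dimension, one can be a shifted copy of the other. For the $X$ in (ii), the set $\mathsf F(X)$ differs from $\mathsf F(Y)$ for every finite-dimensional Gaussian $Y$.

### 3.2 The rules that carry over

For a statement $\tau=(i,j,\mathsf S)$, let

$$r_\tau(X)=\big\|C_{ii|\mathsf S}^{-1/2}\,C_{ij|\mathsf S}\,C_{jj|\mathsf S}^{-1/2}\big\|.$$

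This is the operator norm of the PCO, that is, the largest conditional canonical correlation. For Gaussian vectors, let $\mathcal I(X)=-\tfrac12\log\det R$. This is the multi-information, the Kullback-Leibler divergence of the joint law from the product of the $p$ marginals.

**Definition 1** *A rule $\mathsf L\Rightarrow\sigma$ is stable if, for all $b,\epsilon>0$, there is $\delta>0$ with the following property. For nonsingular Gaussian vectors of any dimensions, $\mathcal I(X)\le b$ and $\max_{\tau\in\mathsf L}r_\tau(X)\le\delta$ imply $r_\sigma(X)\le\epsilon$.*

**Theorem 2** *A rule is valid for functions if and only if it is stable.*

The functional rules thus matter even when the data are vectors. A thresholding procedure only establishes that partial correlations are small. The rules that may be applied to such conclusions, with a guarantee that does not depend on the dimensions, are exactly the functional ones.

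## 4. Operator equations through conditional independence

Fix a node $0$ and, for $\mathsf S\not\ni0$, put

$$G_{\mathsf S}=R_{0\mathsf S}R_{\mathsf{SS}}^{-1}R_{\mathsf S0},\qquad \varphi(G)=(I-G)^{-1}-I .$$

We write $G_t$ for $G_{\{t\}}$. Since $C_{00|\mathsf S}=I-G_{\mathsf S}$, the operator $G_{\mathsf S}$ is the standardized covariance of $X_0$ explained by $X_{\mathsf S}$, and $\varphi(G_{\mathsf S})$ is the gain in precision. Regularity gives $\|G_{\mathsf S}\|<1$. Also, $G_t=0$ if and only if $0\perp t$.

**Proposition 2** *Let $X$ be regular. If $s\perp t$, then $G_{\{s,t\}}=G_s+G_t$. If $s\perp t\mid0$, then $\varphi(G_{\{s,t\}})=\varphi(G_s)+\varphi(G_t)$.*

A *Jordan polynomial* in noncommuting unknowns $A_1,\dots,A_n$ is an expression built from the unknowns by rational linear combinations and the product $P\circ Q=PQ+QP$. It has no constant term. A *Jordan system* is a finite set of equations $P=0$ with $P$ a Jordan polynomial. A *solution* is a tuple of bounded positive semidefinite operators on a separable Hilbert space that satisfies the equations.

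**Theorem 3** *From a Jordan system one can compute a finite set $\mathsf V\supseteq\{0,1,\dots,n\}$ and a set $\mathsf L$ of statements, each with at most two conditioning nodes, with the following properties.*

*(i) If $X$ is regular and satisfies $\mathsf L$, then $(G_1,\dots,G_n)$ is a solution, and $s_{3k}(G_t)\le\rho_k(X)^6$ for all $k\geq1$ and $1\le t\le n$.*

*(ii) There is $\delta>0$ such that every solution with $\max_t\|A_t\|\le\delta$ equals $(G_1,\dots,G_n)$ for some regular $X$ satisfying $\mathsf L$. If $s_k(A_t)=O(k^{-6\alpha})$ for all $t$, then $X$ can be chosen with $\rho_k(X)=O(k^{-\alpha})$.*

The same exponent 6 appears in both directions. This is what makes the thresholds in the next section exact.

## 5. Smoothness and complexity

### 5.1 Rules that detect the rate of decay

**Theorem 4** *For every rational $\alpha>0$ there is a finite set $\mathsf L_\alpha$ of statements with the following properties.*

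*(i) Every regular $X$ that satisfies $\mathsf L_\alpha$ but not $0\perp1$ has $\liminf_k k^\alpha\rho_k(X)>0$.*

*(ii) Some regular $X$ that satisfies $\mathsf L_\alpha$ but not $0\perp1$ has $\rho_k(X)=O(k^{-\alpha})$.*

For real $\beta>0$, let $\mathcal C_\beta$ be the class of regular $X$ with $\rho_k(X)=O(k^{-\beta})$.

**Corollary 1** *The rule $\mathsf L_\alpha\Rightarrow0\perp1$ is valid for $\mathcal C_\beta$ if and only if $\beta>\alpha$. Hence no two of the classes $\mathcal C_\beta$ have the same rules. The rule is valid for vectors for every $\alpha$, and is valid for functions if and only if $\alpha\le1/2$.*

At $\alpha=1/2$ we obtain a rule that holds under Assumption 1 and fails for a regular $X$ with canonical correlations of order $k^{-1/2}$. The Hilbert-Schmidt assumption can therefore be contradicted by the set $\mathsf F(X)$ alone.

### 5.2 Complexity of the implication problem

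A decision problem is in $\Pi_2$ if it can be written as "for every $m$ there is a $k$ such that a decidable condition holds". Whether a program halts on every input is a $\Pi_2$-complete problem. A $\Pi_2$-complete set cannot be enumerated by an algorithm, even one with an oracle for the halting problem (Soare, 1987).

**Theorem 5** *The set of rules valid for functions is $\Pi_2$-complete. This remains true for rules in which every statement has at most two conditioning nodes.*

For vectors of given dimensions, validity is a first-order statement about the real numbers, and so is decidable (Tarski, 1951). By searching over the dimensions, a halting oracle decides validity for vectors. This gives the following consequence.

**Corollary 2** *No algorithm enumerates the rules valid for functions, even with an oracle that decides validity for vectors.*

## 6. Discussions

### 6.1 Relation to the functional linear structural equation model

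Given a statement $i\perp j\mid\mathsf S$, order the nodes as $\mathsf S$, $i$, $j$, and then the rest. Take the complete DAG in this order and delete the edge $i\to j$. The Markov property for this DAG is exactly the given statement. By Theorem 5 of Lee, Li and Li (2024), under Assumption 1 it holds if and only if $X$ follows a linear structural equation model on this DAG.

Our results therefore describe which collections of DAGs can represent one distribution. For the $X$ in Theorem 1, the collection of DAGs that carry a structural equation model occurs for no Gaussian vectors. This $X$ is faithful to no DAG, because every DAG has a faithful scalar Gaussian distribution (Spirtes et al., 2000). There is thus no conflict with the consistency of the functional PC-algorithm under faithfulness.

### 6.2 Effect of truncation

**Example 1** The blocks constructed in the proof of Theorem 1 are banded. The proof of Proposition 1(ii) therefore allows us to take the standard basis as the Karhunen-Loève basis. Keep the first $d$ scores of each function. The dependence between nodes 4 and 7 is unchanged, and nine of the statements in (2) still hold exactly. The remaining one, $5\perp6\mid1$, fails in the last retained coordinate only, with $\|C_{56|1}\|=\eta^82^{-8d-6}$ for the constant $\eta$ in that proof. Every truncation thus escapes the rule by a violation that vanishes geometrically in $d$.

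Our examples are constructed for the purpose, and we make no claim that they are typical. We do not know the smallest number of nodes on which functions and vectors have different rules.

## Appendix A. Appendix

Section A.1 contains two lemmas and the proofs of the propositions. Sections A.2 to A.5 contain the proofs of the theorems. We use the standard facts

$$s_{k+l-1}(TT')\le s_k(T)s_l(T'),\qquad s_{k+l-1}(T+T')\le s_k(T)+s_l(T'),\qquad s_k(TT^*)=s_k(T)^2 .$$

In particular, the operators with $s_k=O(k^{-\gamma})$ form a two-sided ideal, which we denote by $\mathcal J_\gamma$.

### A.1 Supporting theoretical results

**Lemma 1** *The equivalence (1) holds for regular $X$. For $|\mathsf S|\le1$ it holds for every Gaussian $X$.*

**Proof of Lemma 1:** The map $\Sigma_{ii}^{1/2}f\mapsto\langle f,X_i\rangle$ extends to an isometry $Z_i$ from $H_i$ onto the closed span in $L^2(P)$ of the scores of $X_i$. It satisfies $E[Z_i(f)Z_j(g)]=\langle f,R_{ij}g\rangle$. In both cases of the lemma, $R_{\mathsf{SS}}$ is invertible. With $m=R_{\mathsf{SS}}^{-1}R_{\mathsf Sj}g$, the residual $Z_j(g)-\sum_{s\in\mathsf S}Z_s(m_s)$ is uncorrelated with $X_{\mathsf S}$, and hence independent of it. Given $X_{\mathsf S}$, the scores of $X_i$ and $X_j$ are therefore jointly Gaussian, with cross-covariance $\langle f,C_{ij|\mathsf S}g\rangle$. They are conditionally independent if and only if this vanishes for all $f$ and $g$. □

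**Proof of Proposition 1:** (i) Let $c_{ab}$ be the entries of $\Sigma_{ij}$ in eigenbases of $\Sigma_{ii}$ and $\Sigma_{jj}$, with eigenvalues $\lambda_a$ and $\mu_b$. By the Cauchy-Schwarz inequality, for $i\neq j$,

$$\|R_{ij}\|_{\rm HS}^2=\sum_{a,b}\frac{c_{ab}}{\lambda_a}\frac{c_{ab}}{\mu_b}\le\|M_{ij}\|_{\rm HS}\|M_{ji}\|_{\rm HS}<\infty .$$

Let $\Delta=\mathrm{diag}(\Sigma_{ii})$, and let $M$ have off-diagonal blocks $M_{ij}$ and zero diagonal blocks. Then $\Sigma=\Delta(I+M)$. So $I+M$ is injective, and it is invertible by the Fredholm alternative. Since $R\Delta^{1/2}=\Delta^{1/2}(I+M)$, the range of $R$ is dense. Thus $R$ is an injective, positive, compact perturbation of $I$, and so is regular.

(ii) We may assume that every $H_i$ is the same infinite-dimensional space $H$. We put the $m=p(p-1)$ off-diagonal blocks in staircase form, a standard device in operator theory. Let $g_1,g_2,\dots$ be dense in $H$, and start an orthonormal list with a unit vector $e_1$. At stage $a$, append at most $m+2$ vectors, so that the list has length greater than $a$ and its span contains $g_a$ and every $R_{ij}e_a$. The result is an orthonormal basis with $\langle e_b,R_{ij}e_a\rangle=0$ for $b>(m+3)a$.

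Let $\Lambda e_a=a^{-1}e_a$ at every node, and take $\Sigma=\Lambda R\Lambda$. This operator is positive, injective and of trace class, and $\Sigma_{ii}=\Lambda^2$. For $i\ne j$, define $K_{ij}$ by the entries

$$\langle e_b,K_{ij}e_a\rangle=(b/a)\langle e_b,R_{ij}e_a\rangle,$$

and put $K_{ii}=0$. Then $\|K\|_{\rm HS}\le(m+3)\|R-I\|_{\rm HS}$ and $\Sigma=\Lambda^2(I+K)$. As $\Sigma_{\mathsf{AA}}$ is injective, $I+K_{\mathsf{AA}}$ is invertible. So $M_{\mathsf{AB}}=(I+K_{\mathsf{AA}})^{-1}K_{\mathsf{AB}}$ is as required. □

**Proof of Proposition 2:** Let $\mathsf S=\{s,t\}$. If $s\perp t$, then $R_{\mathsf{SS}}=I$, which gives the first claim. For the second, the Woodbury identity gives

$$\varphi(G_{\mathsf S})=R_{0\mathsf S}(R_{\mathsf{SS}}-R_{\mathsf S0}R_{0\mathsf S})^{-1}R_{\mathsf S0}.$$

If $s\perp t\mid0$, the operator being inverted is block diagonal by (1). The right side then splits into the corresponding expressions for $\{s\}$ and $\{t\}$. □

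For $\kappa\ge1$, let $\mathcal K_\kappa$ be the class of correlation operators with $R\ge I/\kappa$ and $\|R-I\|_{\rm HS}\le\kappa$. For $\tau=(i,j,\mathsf S)$, put $\pi_\tau(R)=\|C_{ij|\mathsf S}\|$. By Proposition 1, a rule $\mathsf L\Rightarrow\sigma$ fails for functions if and only if

$$\text{for some }\kappa\text{ and some }R\in\mathcal K_\kappa,\qquad \pi_\tau(R)=0\ \ (\tau\in\mathsf L),\qquad\pi_\sigma(R)>0. \tag{3}$$

**Lemma 2** *(i) There is $c=c(\kappa,p)$ such that, for every $R\in\mathcal K_\kappa$ and $d\ge1$, some $R^d\in\mathcal K_\kappa$ with $d\times d$ blocks has $|\pi_\tau(R^d)-\pi_\tau(R)|\le cd^{-1/2}$ for all $\tau$.*

*(ii) For every sequence of finite-dimensional $R^{(n)}\in\mathcal K_\kappa$, there are a subsequence and an $R\in\mathcal K_\kappa$ such that $\pi_\tau(R^{(n)})\to\pi_\tau(R)$ along the subsequence, for all $\tau$.*

**Proof of Lemma 2:** Enlarge every $H_i$ to infinite dimension. On fixed spaces, each $\pi_\tau$ is Lipschitz on $\mathcal K_\kappa$ in the operator norm, with a constant depending only on $\kappa$ and $p$. This follows from $\|R_{ij}\|\le1$ and $\|R_{\mathsf{SS}}^{-1}\|\le\kappa$.

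The operator $N_i=\sum_{j\ne i}R_{ij}R_{ji}$ has trace at most $\kappa^2$. Let $P_i$ project onto $d$ leading eigenvectors of $N_i$. Then $\|(I-P_i)R_{ij}\|^2\le s_{d+1}(N_i)\le\kappa^2/d$, so

$$\|R_{ij}-P_iR_{ij}P_j\|\le2\kappa d^{-1/2}\qquad(i\ne j). \tag{4}$$

With $P=\mathrm{diag}(P_i)$, the operator $PRP+(I-P)$ belongs to $\mathcal K_\kappa$. It is an enlargement of a correlation matrix $R^d$ with $d\times d$ blocks. This proves (i).

For (ii), identify each space of $R^{(n)}$ with the span of the first coordinates of $\ell^2$, using an eigenbasis of $N_i$ in decreasing order, and enlarge it to $\ell^2$. Then (4) holds for all $n$ with the same coordinate projections. The sequence is therefore totally bounded in the operator norm, and a subsequence converges to some $R$. The limit lies in $\mathcal K_\kappa$, because the Hilbert-Schmidt norm is lower semicontinuous. □

### A.2 Proofs of Theorems 1 and 2

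**Proof of Theorem 1:** (i) By Lemma 1, $a\perp c\mid b$ gives $R_{ac}=R_{ab}R_{bc}$. The first row of (2) gives

$$R_{14}=R_{12}R_{23}R_{34},\qquad R_{24}=R_{21}R_{14}.$$

The range of $R_{14}$ lies in that of $R_{12}$, on which $R_{21}=R_{12}^*$ is injective. Hence $\operatorname{rank}R_{24}=\operatorname{rank}R_{14}$. The second row gives

$$R_{15}=R_{14}R_{45},\qquad R_{24}=R_{25}R_{51}R_{16}R_{64}.$$

So the range of $R_{15}$ lies in that of $R_{14}$, and $\operatorname{rank}R_{15}\ge\operatorname{rank}R_{24}=\operatorname{rank}R_{14}$. The ranks are finite, so the two ranges are equal. The last row gives $R_{71}R_{15}=R_{75}=0$, and therefore $R_{74}=R_{71}R_{14}=0$.

For variables with finitely many values, let $R_{ab}$ be the conditional expectation operator from the centered functions of $X_b$ to those of $X_a$. Again $R_{ba}=R_{ab}^*$, and $a\perp c\mid b$ implies $R_{ac}=R_{ab}R_{bc}$. Also, $R_{ab}=0$ is equivalent to $a\perp b$. The same argument applies.

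(ii) Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and let $\eta=1/32$. Put $De_a=\eta2^{-a}e_a$ and $Ue_a=e_{a+1}$, and let $Q$ project onto $e_1$. Define

$$\begin{gathered}
R_{12}=D^4,\quad R_{23}=R_{34}=D,\quad R_{13}=D^5,\quad R_{14}=D^6,\quad R_{24}=D^{10},\\
R_{45}=R_{16}=UD,\quad R_{15}=D^6UD,\quad R_{56}=D^8/64,\quad R_{25}=R_{46}=8D,\quad R_{26}=D^9/8,\\
R_{17}=\eta Q,\quad R_{47}=\eta D^6Q .
\end{gathered}$$

Set the other blocks above the diagonal to zero, and put $R_{ji}=R_{ij}^*$ and $R_{ii}=I$. Every off-diagonal block has norm at most $1/8$ and $k$th singular value at most $2^{-k}$. So $\|R-I\|\le6/8$, and Proposition 1(ii) applies.

We check (2) by means of (1). The first row and $1\perp5\mid4$ are immediate. Since $U^*D^6U=D^6/64$,

$$R_{51}R_{16}=DU^*D^6UD=R_{56},\qquad R_{25}R_{56}=R_{26},\qquad R_{26}R_{64}=R_{24}.$$

Since $U^*e_1=0$, we have $R_{51}R_{17}=0=R_{57}$. Finally, $R_{47}=R_{41}R_{17}\ne0$. □

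**Proof of Theorem 2:** In finite dimension, the eigenvalues $\mu_a$ of $R-I$ sum to zero, so

$$\mathcal I(X)=\tfrac12\sum_a\{\mu_a-\log(1+\mu_a)\}.$$

The function $\mu-\log(1+\mu)$ is nonnegative and tends to infinity at both ends of $(-1,\infty)$. On compact subintervals, it lies between two positive multiples of $\mu^2$. Hence a family of Gaussian vectors has bounded multi-information if and only if it lies in a single $\mathcal K_\kappa$. On $\mathcal K_\kappa$ we have $I/\kappa\le C_{ii|\mathsf S}\le I$, and so $\pi_\tau\le r_\tau\le\kappa\pi_\tau$.

A rule is therefore unstable if and only if some $\mathcal K_\kappa$ contains a finite-dimensional sequence with $\pi_\tau\to0$ for $\tau\in\mathsf L$ and $\liminf\pi_\sigma>0$. By the two parts of Lemma 2, this is equivalent to (3). □

### A.3 Proof of Theorem 3

We first reduce a Jordan system to the two additions of Proposition 2, and then encode those additions. A *basic system* has as unknowns positive semidefinite operators of norm less than one. Its equations have the form

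$$A_k=A_i+A_j\qquad\text{or}\qquad\varphi(A_k)=\varphi(A_i)+\varphi(A_j), \tag{5}$$

where the indices need not be distinct.

**Lemma 3** *From a Jordan system one can compute a basic system, with additional unknowns, whose solutions restrict to solutions of the Jordan system. Conversely, every solution of the Jordan system with $\max_t\|A_t\|$ small enough extends to a solution of the basic system. The norms of the additional operators tend to zero uniformly as $\max_t\|A_t\|\to0$. They belong to $\mathcal J_\gamma$ if $A_1,\dots,A_n$ do.*

**Proof of Lemma 3:** Call an expression a *term* if it is built from $0$ and the unknowns by sums and squares. For terms $P$ and $Q$, we have $P\circ Q=(P+Q)^2-(P^2+Q^2)$. By bilinearity, a nonzero integer multiple of each Jordan polynomial is a difference of two terms. Introduce an unknown for each subterm. The zero operator is defined by $O=O+O$, and equality by $P=Q+O$. It remains to express squaring.

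Let $f(A)=A(I+A)^{-1}$, the inverse of $\varphi$. By the functional calculus,

$$f(2\varphi(A))=2f(A),\qquad\varphi(A)=f(A)+2\varphi(A^2).$$

By the first identity, the relation $B=f(A)$ is expressed by the basic equations $\varphi(C)=\varphi(A)+\varphi(A)$ and $C=B+B$. Now impose

$$A=f(P),\qquad B=f(A),\qquad Q=f(W),\qquad W'=W+W,\qquad P=B+W'.$$

These give $\varphi(A)=f(A)+2\varphi(Q)$, so $Q=A^2$ by the second identity. Conversely, if $Q=A^2$ and $\|A\|$ is small, they are solved by $P=\varphi(A)$, $B=f(A)$, $W=\varphi(A^2)$ and $W'=2W$.

All additional operators are obtained from $A_1,\dots,A_n$ by a fixed finite sequence of sums, squares, and applications of $f$ and $\varphi$. Each of the last three operations multiplies its argument by an operator of norm at most 2, when the argument has norm at most $1/2$. This gives the last two claims. □

**Proof of Theorem 3:** Take the basic system from Lemma 3.

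*The statements.* We use the node $0$ and one node for each unknown. For each equation (5), add two new nodes $s$ and $t$. Impose $s\perp t$ for an equation of the first kind, and $s\perp t\mid0$ for one of the second kind. Associate with the equation three pairs of sets, which we call *comparisons*:

$$(\{s\},\{i\}),\qquad(\{t\},\{j\}),\qquad(\{s,t\},\{k\}).$$

Let $\mathsf N$ be the set of all nodes introduced so far, other than $0$.

Next add a node $h$, a node $u$, and a separate node $v$ for each comparison. Call $u$ and the nodes $v$ *probes*. For every $t\in\mathsf N$ and every probe $w$, impose

$$0\perp t\mid h,\qquad0\perp h\mid w,\qquad w\perp t\mid0. \tag{6}$$

For each comparison $(\mathsf S,\mathsf S')$, with its probe $v$, impose

$$u\perp v\mid\mathsf S,\qquad u\perp v\mid\mathsf S'. \tag{7}$$

Let $\mathsf L$ be the set of all statements imposed.

*Part (i).* By the first two statements in (6), for every $t\in\mathsf N$ and every probe $w$,

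$$R_{0t}=R_{0w}R_{wh}R_{ht}. \tag{8}$$

Hence $s_{3k}(G_t)=s_{3k}(R_{0t})^2\le\rho_k(X)^6$.

Let $H'$ be the closed span of the ranges of the $R_{0t}$, $t\in\mathsf N$. By (8), $H'$ lies in the closure of the range of $R_{0w}$, which is $(\ker R_{w0})^\perp$. So $R_{w0}$ is injective on $H'$ for every probe $w$.

Consider a comparison $(\mathsf S,\mathsf S')$, and put $\Delta=G_{\mathsf S}-G_{\mathsf S'}$. This operator is self-adjoint, with range in $H'$. The last statement in (6) gives $R_{w\mathsf S}=R_{w0}R_{0\mathsf S}$, and likewise for $\mathsf S'$. By (1), the statements (7) therefore read

$$R_{u0}G_{\mathsf S}R_{0v}=R_{uv}=R_{u0}G_{\mathsf S'}R_{0v}. \tag{9}$$

Thus $R_{u0}\Delta R_{0v}=0$. Injectivity of $R_{u0}$ on $H'$ gives $\Delta R_{0v}=0$. Taking adjoints and using injectivity of $R_{v0}$ on $H'$, we get $\Delta=0$.

For each equation (5), we now have $G_s=G_i$, $G_t=G_j$ and $G_{\{s,t\}}=G_k$. By Proposition 2, the operators $G_i,G_j,G_k$ satisfy that equation. Lemma 3 then shows that $(G_1,\dots,G_n)$ solves the Jordan system.

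*Part (ii).* Extend the given solution by Lemma 3. For the nodes $s,t$ of each equation, put $A_s=A_i$ and $A_t=A_j$. Let

$$E=\Big(\sum_{t\in\mathsf N}A_t\Big)^{1/6}.$$

For $\delta$ small enough, $\|E\|\le1/p$, where $p=|\mathsf V|$. The lemma of Douglas (1966) states that $TT^*\le T'T'^*$ implies $T=T'Y$ for a contraction $Y$. Since $A_t\le E^6$, we may write $A_t^{1/2}=E^3Y_t$ with $\|Y_t\|\le1$.

For $t\in\mathsf N$ and each probe $w$, set

$$R_{0t}=A_t^{1/2},\quad R_{0w}=R_{wh}=E,\quad R_{0h}=E^2,\quad R_{ht}=EY_t,\quad R_{wt}=EA_t^{1/2}.$$

For the nodes $s,t$ of an equation of the second kind, set $R_{st}=A_s^{1/2}A_t^{1/2}$. For a comparison $(\mathsf S,\{l\})$ with probe $v$, set $R_{uv}=EA_lE$. Complete $R$ by adjoints, by identities on the diagonal, and by zeros elsewhere.

Each off-diagonal block, or its adjoint, is $E$ times a contraction. Hence $\|R-I\|\le(p-1)/p$, so $R$ is regular, and $\rho_k\le s_k(E)$. If $A_1,\dots,A_n\in\mathcal J_{6\alpha}$, then $E^6\in\mathcal J_{6\alpha}$ by Lemma 3, and so $\rho_k=O(k^{-\alpha})$.

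The statements on the pairs $s,t$ and the statements (6) hold by (1). Also $G_t=A_t$ for $t\in\mathsf N$. By Proposition 2 and (5), $G_{\mathsf S}=A_l=G_l$ for every comparison $(\mathsf S,\{l\})$. So (9) holds, and it is equivalent to (7). □

### A.4 Proof of Theorem 4

We use two conventions here and in Section A.5.

First, a Jordan system may contain a self-adjoint unknown $T$, understood as the difference of two positive unknowns. In a given solution, we take these to be the positive and negative parts of $T$. Their singular values are at most those of $T$.

Second, it may contain an equation $TA=BT$, where $T,A,B$ are Jordan polynomials. Indeed, $2PQP=P\circ(P\circ Q)-P^2\circ Q$, so

$$(TA-BT)(TA-BT)^*=TA^2T+BT^2B-(TAT)\circ B$$

is a Jordan polynomial, and it vanishes exactly when $TA=BT$. Commutation relations and relations $TA=0$ are special cases.

**Proof of Theorem 4:** Write $A\sim B$ for the two equations

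$$TA=BT,\qquad T^2=A^2+B^2,$$

where $T$ is a new self-adjoint unknown. Suppose that $A$ and $B$ are compact and positive and satisfy these equations. If $A\xi=\lambda\xi$ with $\lambda>0$, then $BT\xi=\lambda T\xi$ and $\|T\xi\|\ge\lambda\|\xi\|$. So $T$ embeds each such eigenspace of $A$ in the corresponding eigenspace of $B$. Hence $s_k(B)\ge s_k(A)$ for all $k$.

Since $\alpha$ is rational, there are integers $a,b\ge2$ with $b=a^{6\alpha}$. Consider the following system in positive unknowns $A=A_1$, $A'$, $B_1,\dots,B_a$ and $C$:

$$A\sim A',\qquad A'\sim B_i\ \ (1\le i\le a),\qquad B_iB_j=0\ \ (i\ne j),\qquad bA=B_1+\dots+B_a+C. \tag{10}$$

Let $\mathsf L_\alpha$ be its encoding from Theorem 3.

(i) If some off-diagonal block of $R$ is not compact, then $\rho_k$ is bounded away from zero and the claim holds. Otherwise, Theorem 3(i) gives a compact solution of (10) with $A=G_1\ne0$. Each $B_i$ has $s_k(B_i)\ge s_k(A)$, and the $B_i$ have orthogonal ranges. Hence

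$$b\,s_{ak}(A)\ge s_{ak}(B_1+\dots+B_a)\ge s_k(A).$$

By iteration, $s_{a^m}(A)\ge b^{-m}\|A\|$. Monotonicity then gives $s_k(A)\ge b^{-1}k^{-6\alpha}\|A\|$ for all $k$. The claim follows from $\rho_k^6\ge s_{3k}(A)$.

(ii) Take an orthonormal basis $\{e_w,e'_w\}$, where $w$ ranges over the finite words in the letters $1,\dots,a$. Write $|w|$ for the length of $w$, and $iw$ for $w$ preceded by the letter $i$. For $\eta>0$, let $\lambda_w=\eta b^{-|w|}$ and define

$$Ae_w=\lambda_we_w,\qquad A'e'_w=\lambda_we'_w,\qquad B_ie_{iw}=\lambda_we_{iw},\qquad Ce_\emptyset=b\eta\,e_\emptyset .$$

Each operator vanishes on the basis vectors not listed for it.

For $A\sim A'$, let $T$ exchange $e_w$ and $e'_w$ and multiply them by $\lambda_w$. For $A'\sim B_i$, let $T$ exchange $e'_w$ and $e_{iw}$, multiply them by $\lambda_w$, and vanish on the other basis vectors. Then (10) holds. There are at most $2a^m$ words of length at most $m$, so all these operators belong to $\mathcal J_{6\alpha}$. For small $\eta$, Theorem 3(ii) gives the required $X$. □

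**Proof of Corollary 1:** The claim about $\mathcal C_\beta$ follows from the two parts of Theorem 4, and any two real exponents are separated by a rational $\alpha$. For vectors, $\rho_k$ is eventually zero, so part (i) excludes a counterexample. By Proposition 1, a counterexample for functions exists if and only if there is a regular one with $\sum_k\rho_k^2<\infty$. By Theorem 4, this happens exactly when $\alpha>1/2$. □

### A.5 Proof of Theorem 5

*Upper bound.* By (3) and Lemma 2, a rule $\mathsf L\Rightarrow\sigma$ fails for functions if and only if there are positive integers $\kappa$ and $c$ such that the following holds for every $d\geq1$:

> Some $R\in\mathcal K_\kappa$ with $d\times d$ blocks has $\pi_\tau(R)\le cd^{-1/2}$ for all $\tau\in\mathsf L$, and $\pi_\sigma(R)\ge\kappa^{-1}-cd^{-1/2}$.

For necessity, enlarge $\kappa$ in (3) until $\pi_\sigma(R)\ge1/\kappa$, and use Lemma 2(i). For sufficiency, use Lemma 2(ii). For given $\kappa,c,d$, the displayed condition is a first-order sentence about the real numbers, and is decidable (Tarski, 1951). So validity is in $\Pi_2$.

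*Counter machines.* A counter machine has finitely many states and counters $c_1,\dots,c_r$. A transition $\theta:s\to s'$ is one of the following:

- an increment of a counter $c_l$;
- a decrement of $c_l$, allowed when $c_l\ge1$;
- a zero test of $c_l$, allowed when $c_l=0$.

The halting state has no outgoing transition. Every other state has either one increment, or a decrement and a zero test of the same counter. Programs can be translated effectively into counter machines (Minsky, 1967). It is therefore $\Pi_2$-complete to decide whether a machine halts from the counter values $(x,0,\dots,0)$ for every integer $x\ge0$.

We make some normalizations. The machine first transfers its input from $c_1$ to another counter, one unit at a time, until a zero test of $c_1$ succeeds. By inserting increments of a spare counter, we arrange that $s\ne s'$ for every transition. In the same way, we arrange that the initial state has no incoming transition and just one outgoing transition $\theta_0$.

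The transition rules also make sense for a real input $x\ge0$. If $x$ is not an integer, the machine gets stuck during the transfer. So an infinite run from some real input exists if and only if the machine fails to halt on some integer input.

*The system.* Let $z^\theta_l\in\{0,\pm1\}$ be the change that $\theta$ makes to $c_l$, and put $z^\theta_0=0$. For each $\theta$, take positive unknowns $A^\theta_0,\dots,A^\theta_r$ and $Y_\theta$, and a self-adjoint unknown $T_\theta$. For a state $s$, let $A^s_l$ be the sum of the $A^\theta_l$ over the transitions that leave $s$. Impose the following equations.

(a) All the $A^\theta_l$ commute, and $A^\theta_lA^{\theta'}_{l'}=0$ whenever $\theta\ne\theta'$.

(b) $A^\theta_l=0$ if $\theta$ is a zero test of $c_l$, and $A^{\theta_0}_l=0$ for $l\ge2$.

(c) For each $\theta:s\to s'$ and $0\le l\le r$,

$$T_\theta(A^\theta_l+z^\theta_lA^\theta_0)=2A^{s'}_lT_\theta,\qquad T_\theta^2=(A^\theta_0)^2+Y_\theta .$$

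Number the unknowns so that the first is $A^{\theta_0}_0$, and let $\mathsf L$ be the encoding from Theorem 3. We show that $\mathsf L\Rightarrow0\perp1$ fails for functions if and only if the machine has an infinite run. This will prove the theorem.

*From a counterexample to a run.* By Proposition 1(i) and Theorem 3(i), a counterexample gives a compact solution with $A^{\theta_0}_0\ne0$. Put $c_0=1$. Say that a vector $\xi\ne0$ *carries* the configuration $(s;c_1,\dots,c_r)$ if, for some weight $w>0$,

$$A^s_l\xi=wc_l\xi\qquad(0\le l\le r).$$

The $c_l$ are then nonnegative, because the $A^s_l$ are positive.

The operator $A^{\theta_0}_0$ has a positive eigenvalue. Its eigenspace is finite-dimensional and invariant under the commuting operators $A^{\theta_0}_l$, so it contains a joint eigenvector. By (b), this vector carries an initial configuration with some real input.

Suppose that $\xi$ carries $(s;c)$ with weight $w$. Since $A^s_0\xi\ne0$, some transition $\theta:s\to s'$ has $\zeta=A^\theta_0\xi\ne0$. By (a),

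$$A^\theta_l\zeta=A^s_l\zeta=wc_l\zeta .$$

By (c), $\|T_\theta\zeta\|\ge\|A^\theta_0\zeta\|>0$ and

$$A^{s'}_lT_\theta\zeta=\tfrac w2(c_l+z^\theta_l)\,T_\theta\zeta .$$

So $T_\theta\zeta$ carries $(s';c+z^\theta)$, with weight $w/2$. The transition $\theta$ is allowed at $(s;c)$. For a zero test, (b) gives $c_l=0$. For a decrement, positivity gives $c_l-1\ge0$. Repeating this step produces an infinite run.

*From a run to a counterexample.* Take an infinite run. Let $\theta(t)$ be its transition at time $t=0,1,\dots$, and let $c_l(t)$ be the counters just before that transition, with $c_0(t)=1$. Put $w_t=\eta2^{-t}$. On a space with orthonormal basis $e_0,e_1,\dots$, define, for every $t$ with $\theta(t)=\theta$,

$$A^\theta_le_t=w_tc_l(t)e_t,\qquad T_\theta e_t=w_te_{t+1},\qquad T_\theta e_{t+1}=w_te_t,\qquad Y_\theta e_{t+1}=w_t^2e_{t+1}.$$

Each operator vanishes on the other basis vectors. The same transition never occurs at two consecutive times, so $T_\theta$ is well defined and self-adjoint.

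Equations (a), (b) and the second equation in (c) are immediate. For the first equation in (c), let $\theta(t)=\theta$. Both sides send $e_t$ to $w_t^2c_l(t+1)e_{t+1}$. Both annihilate $e_{t+1}$, because $\theta(t+1)\ne\theta$ and $\theta(t)$ does not leave $s'$. Both also annihilate every basis vector outside these pairs.

The counters grow at most linearly in $t$. So all these operators belong to $\mathcal J_6$, and their norms tend to zero with $\eta$. For small $\eta$, Theorem 3(ii) gives a regular $X$ that satisfies $\mathsf L$, with $G_1\ne0$ and $\rho_k(X)=O(k^{-1})$. By Proposition 1(ii), it can be chosen to satisfy Assumption 1. □
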